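# Sharp Sample Size for Approximation of Stochastic Optimization Problems with Quasi-Convex Losses and a Lipschitz Probability Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a sample must be for all solutions of a sample probability maximization problem to be $\varepsilon$-optimal with probability $\beta$. The strategies form a convex compact set of diameter $D$ in $\mathbb R^n$, and the probability function has Lipschitz constant $L$. An example shows that, contrary to a published estimate, these data determine no sufficient sample size. For quasi-convex losses and fixed $n\ge2$, $\varepsilon$, $\beta$, the worst-case sample size is proved to be asymptotically equal to $(n-1)\ln(DL)/(2|\ln(1-\varepsilon)|)$ as $DL\to\infty$. For the same losses it is also found up to absolute constants whenever $n\ge2$, $DL\ge1$, $\varepsilon\le1/32$, and $\beta\ge3/4$. Exact asymptotics are obtained for quasi-convex probabilistic constraints as well and, for small $\varepsilon$ under a lower bound on the density, for quantile minimization.

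**Keywords:** Sample approximation · Probability function · Quantile function · Lower bound · Random convex set

## 1 Introduction

Probability and quantile criteria [1] are commonly optimized by replacing probabilities with frequencies. The convergence of this sample average approximation (SAA) is established in [2]. A frequency is piecewise constant, so the sample problem often has many solutions. It is therefore natural to ask when all of them are nearly optimal.

Ivanov and Zhenevskaya [3] studied this question. For a Lipschitz probability function, their Theorem 2 gives the sample size

$$2\inf_{\gamma\in(0,1)}\frac{n\ln\left\lceil \frac{DL}{(1-\gamma)\varepsilon}\right\rceil-\ln(1-\beta)}{|\ln(1-\gamma^2\varepsilon^2)|}\sim\frac{2n\ln (DL)}{|\ln(1-\varepsilon^2)|},\qquad DL\to\infty. \tag{1}$$

They left open exponential bounds for the quantile criterion, and its treatment on a bounded set.

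Other uniform estimates restrict the loss function itself. In [4], it is Lipschitz and the sampled constraints are tightened. In [5], a finite Vapnik–Chervonenkis dimension is used, and in [6], a margin and a special form of the constraints. The scenario approach [7–9] allows arbitrary convex constraints, but it certifies one solution, selected by a tie-breaking rule.

For expectations of convex Lipschitz functions, examples with bad sample solutions are given in [10, 11]. In [12], a sample size of order $n/\varepsilon+1/\varepsilon^2$, up to logarithms, is shown to make all solutions good. That result does not apply to indicators, which are neither convex nor continuous.

This paper determines how far (1) can be improved. We first show that (1) is not valid without a further assumption. For quasi-convex losses and $n\ge2$, we prove that the exact counterpart of the right-hand side of (1) is

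$$\frac{n-1}{2}\cdot\frac{\ln(DL)}{|\ln(1-\varepsilon)|}.$$

Thus the Lipschitz constant is paid for at the rate $1/\varepsilon$ instead of $1/\varepsilon^2$, and the dimension $n$ is replaced by $(n-1)/2$. We also give a two-sided non-asymptotic estimate, and exact asymptotics for probabilistic constraints and for quantiles.

The exponent $(n-1)/2$ is familiar from the approximation of convex bodies by polytopes [13, 14]. Our lower bounds use disjoint caps, as in [10, 11, 13]. The main difficulty is to prove that no example is worse, since the level sets of the probability function need not be convex. We show that this function is close to a difference of two convex functions with Lipschitz constants proportional to $L$, and that it suffices to examine it on one convex hypersurface.

## 2 Statement

Let $X$ be a random vector, and let $U\subset\mathbb R^n$ be a nonempty convex compact set. As in [3], the loss $\Phi(u,x)$ is finite, jointly measurable, and lower semicontinuous in $u\in U$. Put

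$$P_\varphi(u)\triangleq\mathbf P\{\Phi(u,X)\le\varphi\},\qquad \varphi_\alpha(u)\triangleq\min\{\varphi: P_\varphi(u)\ge\alpha\},$$

where $\alpha\in(0,1)$. The optimal values are $\alpha^*\triangleq\sup_U P_\varphi$ and $\varphi^*\triangleq\inf_U\varphi_\alpha$. The sets of $\varepsilon$-optimal strategies are

$$U_\varphi^\varepsilon\triangleq\{u\in U:P_\varphi(u)\ge\alpha^*-\varepsilon\},\qquad V_\alpha^\varepsilon\triangleq\{u\in U:\varphi_\alpha(u)\le\varphi^*+\varepsilon\}.$$

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $\mathbb B$ for the Euclidean unit ball. Let $D$ be the diameter of $U$ in the maximum norm, and let $\Lambda\ge1$.

**Assumption 1.** *The sets $S(x)\triangleq\{u\in U:\Phi(u,x)\le\varphi\}$ are convex, and*
$$|P_\varphi(u)-P_\varphi(v)|\le L\|u-v\|\quad\text{for all }u,v\in U,\qquad\text{where } DL\le\Lambda.$$

The first requirement holds for every loss that is quasi-convex in $u$. No Lipschitz condition is imposed on the loss.

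All probability spaces are completed. The points and events used below are then measurable, by the standard properties of normal integrands and the measurable projection theorem [15, Ch. 14].

## 3 Sample Approximation

Let $X_1,\dots,X_N$ be independent copies of $X$. Put $S_k\triangleq S(X_k)$, $I(u)\triangleq\{k:u\in S_k\}$, and

$$P^{(N)}_\varphi(u)\triangleq |I(u)|/N,\qquad \varphi_\alpha^{(N)}(u)\triangleq\min\{\varphi:P_\varphi^{(N)}(u)\ge\alpha\},$$

$$\hat U_\varphi^{(N)}\triangleq\operatorname*{Arg\,max}_{u\in U}P_\varphi^{(N)}(u),\qquad \hat V_\alpha^{(N)}\triangleq\operatorname*{Arg\,min}_{u\in U}\varphi_\alpha^{(N)}(u).$$

When the level is fixed, we write $P$ and $P^{(N)}$, and $u^*$ denotes a maximizer of $P$.

Fix $\beta\in(0,1)$. The *necessary sample size* for an event over a class of problems is the least $N_0$ such that the event has probability at least $\beta$ for all $N\ge N_0$ and all problems of the class. We denote by $N_P(\Lambda,\bar\alpha)$ this number for the event $\{\hat U_\varphi^{(N)}\subset U_\varphi^\varepsilon\}$ over the problems that satisfy Assumption 1 and $\alpha^*\le\bar\alpha$. A prior bound $\bar\alpha$ also appears in [3, Remark 2]. The value $\bar\alpha=1$ imposes no restriction.

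For a convex compact set $B\subset U$ and an index set $I$, let $v(B,I)$ be the point of least Euclidean norm in $B\cap\bigcap_{k\in I}S_k$, if this set is nonempty. The following fact is well known [7].

**Lemma 1.** *If the sets $S_k$ are convex and $v(B,I)$ is defined, then $v(B,I)=v(B,J)$ for some $J\subset I$ with $|J|\le n$.*

*Proof.* The convex set $O=\{u\in B:|u|<|v(B,I)|\}$ and the sets $S_k$, $k\in I$, have no common point. By Helly's theorem, the same is true of at most $n+1$ of them. One of these must be $O$, and the indices of the others form $J$. Lemma 1 is proved.

We will sum probabilities over the possible sets $J$, as in sample compression [16].

## 4 Necessary Sample Size for Probability Maximization

### 4.1 Case of an Arbitrary Loss Function

**Theorem 1.** *For every $N$ and $\delta>0$ there is a problem with $U=[0,1]$, a bounded continuous loss, and $P_0(u)=u/2$ such that*
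$$\mathbf P\{\hat U_0^{(N)}\cap U_0^{3/8}\ne\emptyset\}\le2^{-N}+\delta.$$

*Proof.* Let $X=(Y,Z)$ be uniform on $[0,1]^2$. For $A>0$, put

$$\Phi(u,X)=\operatorname{dist}\bigl(Z+AY\min\{u,1/4\},\mathbb Z\bigr)-u/4.$$

The distance is uniform on $[0,1/2]$. Hence $P_0(u)=u/2$ and $U_0^{3/8}=[1/4,1]$. On this interval $P_0^{(N)}(u)\le P_0^{(N)}(1)$, and $P_0^{(N)}(1)<1$ with probability $1-2^{-N}$.

Almost surely $Y_1,\dots,Y_N$ are rationally independent. By the Kronecker–Weyl theorem, the curve $t\mapsto(Z_k+tY_k)_{k\le N}$ is then equidistributed modulo one. So for all large $A$ there is $t\in[A/8,A/4]$ at which every coordinate is within $1/32$ of an integer. This gives $P_0^{(N)}(t/A)=1$. Therefore $\mathbf P\{\max_U P_0^{(N)}=1\}\to1$ as $A\to\infty$. Theorem 1 is proved.

*Remark 1.* Here $n=D=1$ and $L=1/2$ for every $N$, so Theorem 2 of [3] fails as stated. Its proof applies an estimate for a finite grid to maximizers over the whole of $U$. That argument is valid when the sample problem is solved on the grid.

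### 4.2 A Family of Hard Convex Problems

**Lemma 2.** *Let $n\ge2$, $\Lambda\ge6$, $q\in(0,1)$, $H>0$, and let $Z$ be a random variable. There are an integer $M\ge(\Lambda/108)^{(n-1)/2}$ and a problem with the following properties.*

1. *$X=(Z,T_1,\dots,T_M)$ has independent components, and each $T_j$ is uniform on $[0,1/q]$.*
2. *The loss is convex in $u$, and Assumption 1 holds at every level $\varphi$.*
3. *For each $u$, the variable $\Phi(u,X)-Z$ is nonnegative, is independent of $Z$, and vanishes with probability at least $1-q$.*
4. *There are $u^\circ,w_1,\dots,w_M\in U$ with $\Phi(u^\circ,X)=Z$ and $\Phi(w_j,X)=Z+H(1-T_j)_+$.*

*Proof.* Put $d=n-1$ and $h=6/\Lambda$. The set

$$U=\{u=(u',u_n):u'\in[-1,1]^d,\ |u'|^2/d\le u_n\le1\}$$

has $D=2$. Let $y_1,\dots,y_M$ be a maximal subset of $[-1,1]^d$ with Euclidean distances at least $2\sqrt{hd}$. A ball of radius $\sqrt d$ in $\mathbb R^d$ has volume at most $(2\pi e)^{d/2}$. Comparing volumes gives $M\ge(2\pi eh)^{-d/2}\ge(\Lambda/108)^{d/2}$. Define

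$$g_j(u)=1-\frac1h\Bigl(u_n-\frac{2\langle y_j,u'\rangle-|y_j|^2}{d}\Bigr),\qquad \Phi(u,X)=Z+H\max_j\,(g_j(u)-T_j)_+.$$

On $U$ we have $g_j(u)\le1-|u'-y_j|^2/(hd)$. Thus $g\triangleq\max_jg_j\le1$, and at most one $g_j$ is positive at any point. This gives property 3 and the formula

$$P_\varphi(u)=\mathbf E\Bigl[\mathbf 1\{Z\le\varphi\}\Bigl(1-q\bigl(g(u)-(\varphi-Z)/H\bigr)_+\Bigr)\Bigr].$$

Each $g_j$ is affine and has Lipschitz constant at most $3/h=\Lambda/2$ in the maximum norm, which gives property 2. For property 4, take $u^\circ=(0,1)$ and $w_j=(y_j,|y_j|^2/d)$. Lemma 2 is proved.

Suppose that at most $m$ observations are selected on the basis of $Z_1,\dots,Z_N$ alone. By independence, conditionally on these values,

$$\mathbf P\{\exists j:\ \Phi(w_j,X_k)=Z_k\text{ for all selected }k\}\ge1-\exp\bigl(-M(1-q)^m\bigr). \tag{2}$$

### 4.3 Case of a Large Lipschitz Constant

The upper bounds of this subsection use Assumption 1 only through the convexity of $S(x)$, the continuity of $P$, and the inequality

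$$|P((1-\lambda)u+\lambda y)-P(u)|\le\lambda\Lambda,\qquad u,y\in U,\ \lambda\in[0,1]. \tag{3}$$

These properties are preserved by affine changes of coordinates. If $\dim U<n$, they are also preserved when $U$ is multiplied by a cube of $n-\dim U$ dummy variables. By John's theorem, we may therefore assume in Lemma 3 and in the proof of Theorem 2 that

$$\mathbb B\subset U\subset n\mathbb B. \tag{4}$$

**Lemma 3.** *Let the sets $S(x)$ be convex, let (3) and (4) hold, and let $\eta\in(0,1)$. There are convex functions $f_1,f_2$ on $\mathbb R^n$, with Euclidean Lipschitz constant $n\Lambda/\eta^2$, such that $|P-(f_1-f_2)|\le2\eta$ on $U$.*

*Proof.* Put $\lambda=\eta/\Lambda$ and $r=\lambda\eta/n$. Let $Y$ be uniform on $U$ and independent of $X$. Write $S=S(X)$ and

$$\zeta(u)=r^{-1}\operatorname{dist}\bigl((1-\lambda)u+\lambda Y,S\bigr),$$

where the distance is Euclidean and equals $+\infty$ if $S=\emptyset$. The functions

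$$f_1(u)=\mathbf E[\max\{\zeta(u),1\};\,S\ne\emptyset],\qquad f_2(u)=\mathbf E[\zeta(u);\,S\ne\emptyset]$$

are convex with Lipschitz constant $1/r=n\Lambda/\eta^2$. Their difference is $\mathbf E(1-\zeta(u))_+$. It lies between $\mathbf P\{\zeta(u)=0\}$ and $\mathbf P\{\zeta(u)<1\}$. For $u\in U$, the first probability equals $\mathbf EP((1-\lambda)u+\lambda Y)$, which is within $\eta$ of $P(u)$ by (3).

It remains to show that $\mathbf P\{0<\zeta(u)<1\}\le\eta$. Fix $S\neq\emptyset$. The point $(1-\lambda)u+\lambda Y$ is uniform on a convex body $V$ that contains a ball of radius $\lambda$. Hence $\operatorname{area}(\partial V)\le n\operatorname{vol}(V)/\lambda$. For $t>0$, the set $V\cap\partial(S+t\mathbb B)$ lies in the boundary of a convex subset of $V$, so its area is at most that of $\partial V$. By the coarea formula,

$$\operatorname{vol}\{z\in V:0<\operatorname{dist}(z,S)<r\}\le r\operatorname{area}(\partial V)\le\eta\operatorname{vol}(V).$$

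Lemma 3 is proved.

The next lemma adapts Dudley's argument [13] to a convex function considered only on a convex hypersurface. It uses Minty's device of adding a point to its subgradient [15, Ch. 12]. Boundaries are taken in $\mathbb R^n$.

**Lemma 4.** *Let $K\subset n\mathbb B$ be a nonempty convex compact set, let $f$ be convex on $\mathbb R^n$ with Euclidean Lipschitz constant 1, and let $\tau\in(0,1]$. There are at most $2n(5n/\sqrt\tau)^{n-1}$ affine minorants of $f$ whose maximum is at least $f-\tau$ on $\partial K$.*

*Proof.* Choose points $z_1,z_2,\dots\in\partial K$ successively, with subgradients $s_i\in\partial f(z_i)$ and minorants $l_i(z)=f(z_i)+\langle s_i,z-z_i\rangle$. Require that $f(z_j)>l_i(z_j)+\tau$ for all $i<j$, and stop when no such point exists. It suffices to bound the number of steps. Adding the inequality $f(z_i)\ge l_j(z_i)$, we get

$$\langle s_j-s_i,z_j-z_i\rangle>\tau,\qquad i\ne j. \tag{5}$$

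Let $\nu_i$ be an outer normal to $K$ at $z_i$ with $\|\nu_i\|=1$. Divide the indices into $2n$ classes according to the position and sign of a coordinate of $\nu_i$ equal to $\pm1$. By symmetry, consider the class in which the last coordinate is $1$. Put

$$\sigma_i=s_i+(1-s_{i,n})\nu_i.$$

The coefficients $1-s_{i,n}$ belong to $[0,2]$, and $\langle\nu_i,z_i-z_j\rangle\ge0$. So (5) remains true with $\sigma_i,\sigma_j$ in place of $s_i,s_j$.

All the vectors $\sigma_i$ have last coordinate $1$. If a prime denotes deletion of this coordinate, then

$$|(z_j'+\sigma_j')-(z_i'+\sigma_i')|^2\ge4\langle\sigma_j'-\sigma_i',z_j'-z_i'\rangle>4\tau.$$

Also $|z_i'+\sigma_i'|\le n+1+2\sqrt n\le4n$. Comparing volumes in $\mathbb R^{n-1}$, we see that the class has at most $(1+4n/\sqrt\tau)^{n-1}$ elements. Lemma 4 is proved.

For $0<p<a\le b\le1$, with $0\ln0=0$, define

$$R(p,a,b)\triangleq a\ln\frac ap+(b-a)\ln\frac{b-a}{b-p}=\sup_{s>0}\Bigl\{sa-b\ln\Bigl(1+\frac{p(e^s-1)}b\Bigr)\Bigr\}. \tag{6}$$

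**Theorem 2.** *Let $n\ge2$, $0<p<a\le b\le1$, and $c>\frac{n-1}{2R(p,a,b)}$. There are $\kappa>0$ and $\Lambda_0$, depending only on $n,p,a,b,c$, with the following property. If Assumption 1 holds, $\alpha^*\le b$, $\Lambda\ge\Lambda_0$, and $N\ge c\ln\Lambda$, then*
$$\mathbf P\{\exists u\in U:\ P(u)\le p,\ P^{(N)}(u)\ge a\}\le e^{-\kappa N}.$$

*Proof.* Denote this event by $E$. By (6), we can choose $s>0$ and $0<\eta<(a-p)/7$ such that, with $p'=p+6\eta$,

$$R'\triangleq s(a-\eta)-b\ln\Bigl(1+\frac{p'(e^s-1)}{b}\Bigr)>\frac{n-1}{2c}.$$

Taking $\Lambda_0$ large, we may suppose that $N\ge2n/\eta$.

*Step 1: least-norm points.* Let $G$ be the event that $P^{(N)}(v)\le P(v)+\eta$ for all points $v=v(U,I)$. By Lemma 1, only sets with $|I|\le n$ need be considered. Conditioning on the observations in $I$ and applying Hoeffding's inequality to the others, we obtain

$$\mathbf P(\bar G)\le(N+1)^ne^{-N\eta^2/2}. \tag{7}$$

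*Step 2: reduction to a hypersurface.* For a convex compact set $K\subset U$, consider the event

$$F(K)=\{\exists z\in\partial K:\ P(z)\le p+\eta,\ P^{(N)}(z)\ge a\}.$$

Fix a sample in $E\cap G$ and a point $u$ from the definition of $E$. Put $v=v(U,I(u))$. By convexity, $P^{(N)}\ge a$ on the segment $[u,v]$. Moreover, $P(u)\le p$ and $P(v)\ge a-\eta>p+\eta$. Let $y$ be the point of this segment nearest to $u$ with $P(y)=p+\eta$. Then $P\le p+\eta$ on $[u,y]$.

Let $S_0$ be one more independent copy of $S(X)$. With probability at least $P(y)-P(u)\ge\eta$, it contains $y$ but not $u$. In that case $[u,y]$ meets $\partial S_0$, and $F(S_0)$ occurs. By Fubini's theorem,

$$\eta\,\mathbf P(E\cap G)\le\mathbf P(F(S_0)\cap G)\le\sup_K\mathbf P(F(K)\cap G). \tag{8}$$

*Step 3: covering.* Fix a nonempty $K$, and take $f_1,f_2$ from Lemma 3. Apply Lemma 4 to $\eta^2f_2/(n\Lambda)$ with $\tau=\eta^3/(n\Lambda)$. This gives at most $C_1\Lambda^{(n-1)/2}$ affine functions $l\le f_2$ whose maximum is at least $f_2-\eta$ on $\partial K$. Here $C_1$ depends only on $n$ and $\eta$. The convex compact sets

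$$B_l=\{z\in U:f_1(z)-l(z)\le p+4\eta\}$$

cover $\{z\in\partial K:P(z)\le p+\eta\}$. On each of them, $P\le f_1-l+2\eta\le p'$.

*Step 4: one set of the covering.* Suppose that $F(K)\cap G$ occurs, with a point $z\in B_l$. By Lemma 1,

$$v\triangleq v(U,I(z))=v(U,J),\qquad w\triangleq v(B_l,I(z))=v(B_l,J')$$

for some $J,J'$ of size at most $n$. These points satisfy

$$|I(v)\cap I(w)|\ge aN,\qquad P^{(N)}(v)\le P(v)+\eta,\qquad P(v)\ge p'. \tag{9}$$

We bound the probability of (9) for fixed $l,J,J'$. Condition on the observations in $J\cup J'$, which determine $v$ and $w$. We may suppose that both points are defined and that $\pi\triangleq P(v)\in[p',b]$. Put

$$t=\ln\bigl(1+p'(e^s-1)/\pi\bigr)\in(0,s],\qquad \xi_k=s\mathbf 1\{v,w\in S_k\}-t\mathbf 1\{v\in S_k\}.$$

For $k\notin J\cup J'$ these variables are independent. Since $P(w)\le p'$,

$$\mathbf Ee^{\xi_k}\le1-\pi+e^{-t}\bigl(\pi+p'(e^s-1)\bigr)=1.$$

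The function $\pi\mapsto\pi\ln(1+x/\pi)$ increases for $x>0$. Hence (9) implies

$$\sum_{k=1}^N\xi_k\ge N(sa-t\pi-s\eta)\ge NR'.$$

The terms with $k\in J\cup J'$ contribute at most $2ns$. By Markov's inequality, (9) has probability at most $e^{2ns-NR'}$.

Summing over $l,J,J'$ and using (7) and (8), we get

$$\mathbf P(E)\le(N+1)^ne^{-N\eta^2/2}+C_1\eta^{-1}e^{2ns}(N+1)^{2n}\Lambda^{(n-1)/2}e^{-NR'}.$$

Since $\Lambda^{(n-1)/2}\le e^{N(n-1)/(2c)}$, both terms decrease exponentially in $N$. Theorem 2 is proved.

We can now prove the main result.

**Theorem 3.** *For fixed $n\ge2$, $0<\varepsilon<\bar\alpha\le1$, and $\beta\in(0,1)$,*
$$\lim_{\Lambda\to\infty}\frac{N_P(\Lambda,\bar\alpha)}{\ln\Lambda}=\frac{n-1}{2\bar\alpha\,|\ln(1-\varepsilon/\bar\alpha)|}.$$

*Proof.* Denote the right-hand side by $c^*$.

Let $0<c<c^*$ and $N=\lfloor c\ln\Lambda\rfloor$. Choose $q\in(\varepsilon/\bar\alpha,1)$ and $\eta>0$ such that

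$$c(\bar\alpha+\eta)|\ln(1-q)|<(n-1)/2.$$

Use Lemma 2 with $H=1$, $\varphi=0$, $Z\in\{0,1\}$, and $\mathbf P\{Z=0\}=\bar\alpha$. Then $\alpha^*=\bar\alpha$ and $P(w_j)=\bar\alpha(1-q)<\alpha^*-\varepsilon$.

Select the observations with $Z_k=0$. With probability tending to one, there are at most $m=(\bar\alpha+\eta)N$ of them. Also $M(1-q)^m\to\infty$. By (2), with probability tending to one, some $w_j$ belongs to every nonempty $S_k$, and therefore to $\hat U_0^{(N)}$. Thus $N_P>c\ln\Lambda$ for large $\Lambda$.

Now let $c>c^*$. For $0<\eta<\varepsilon/2$, the function

$$b\mapsto R(b-\varepsilon,b-2\eta,b)=(b-2\eta)\ln\frac{b-2\eta}{b-\varepsilon}+2\eta\ln\frac{2\eta}\varepsilon$$

decreases on $(\varepsilon,\bar\alpha]$. Choose $\eta$ so small that its value at $\bar\alpha$ exceeds $(n-1)/(2c)$.

If $\alpha^*\le\varepsilon$, all strategies are $\varepsilon$-optimal. Otherwise $b-\eta<\alpha^*\le b$ for one of the finitely many numbers $b=\bar\alpha-i\eta>\varepsilon$, $i=0,1,\dots$. With probability at least $1-e^{-2N\eta^2}$, we have $P^{(N)}(u^*)\ge b-2\eta$. Every $u\in\hat U_\varphi^{(N)}\setminus U_\varphi^\varepsilon$ then satisfies $P^{(N)}(u)\ge b-2\eta$ and $P(u)\le b-\varepsilon$. By Theorem 2, the probability that such a point exists tends to zero as $\Lambda\to\infty$, uniformly over the class and over $N\ge c\ln\Lambda$. Theorem 3 is proved.

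The same method applies to the whole feasible set of a sampled probabilistic constraint.

**Corollary 1.** *Fix $n\ge2$, $0<p<a\le1$, and $\beta\in(0,1)$. Consider the event that $P(u)>p$ for all $u\in U$ with $P^{(N)}(u)\ge a$. Its necessary sample size under Assumption 1 is asymptotically equal to $\frac{(n-1)\ln\Lambda}{2R(p,a,1)}$ as $\Lambda\to\infty$.*

*Proof.* The upper bound is Theorem 2 with $b=1$. For the lower bound, use Lemma 2 with $Z=0$, $H=1$, $\varphi=0$, and $q=1-p$. Then $P(w_j)=p$, and the variables $NP^{(N)}(w_j)$ are independent and binomial. By Stirling's formula, each is at least $aN$ with probability $e^{-N(R(p,a,1)+o(1))}$. If $N=\lfloor c\ln\Lambda\rfloor$ and $0<cR(p,a,1)<(n-1)/2$, one of them is at least $aN$ with probability tending to one. The corollary is proved.

*Remark 2.* For $\bar\alpha=1$ and small $\varepsilon$, the coefficient of $\ln(DL)$ in (1) is about $4n/((n-1)\varepsilon)$ times the exact one. The limit in Theorem 3 does not depend on $\beta$. So the worst-case probability of success passes from almost zero to almost one at this sample size.

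*Remark 3.* The dependence on $\Lambda$ is the price of requiring every sample solution to be good. For a least-norm solution $v(U,I(u))$, $u\in\hat U_\varphi^{(N)}$, inequality (7) gives a bound free of $\Lambda$, in agreement with [8, 9].

### 4.4 Case of an Arbitrary Lipschitz Constant

We now allow all parameters to vary together. Let $\rho(u,v)$ be the probability that $S(X)$ contains exactly one of $u$ and $v$. This is a pseudometric on $U$. The following lemma combines the leave-one-out estimate of [7] with a packing argument in the spirit of [17].

**Lemma 5.** *Let the sets $S(x)$ be convex, and let $r\in(0,1]$. Then $U_\varphi^r$ contains a $6r$-net for $\rho$ with at most $(17/r)^n$ points.*

*Proof.* Take a sample of size $m=\lceil2n/r\rceil$. For a fixed $u\in U_\varphi^r$, put $v_u=v(U,I(u))$. Let $\mu_u$ be the conditional probability that a new observation of $S(X)$ contains $u$ but not $v_u$.

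In a sample of size $m+1$, every $k\in I(u)$ with $v(U,I(u)\setminus\{k\})\notin S_k$ belongs to the set $J$ of Lemma 1. By symmetry, $\mathbf E\mu_u\le n/(m+1)\le r/2$. So, with probability at least $1/2$,

$$\rho(u,v_u)=2\mu_u+P(v_u)-P(u)\le3r.$$

Consider a finite subset of $U_\varphi^r$ with all distances greater than $6r$. For some sample, the last inequality holds for at least half of its points, and the corresponding $v_u$ are distinct. By Lemma 1, there are at most $(em/n)^n\le(3e/r)^n$ possible points $v_u$. Hence the subset has at most $(17/r)^n$ points. A maximal such subset is the required net. Lemma 5 is proved.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ such that, for all $n\ge2$, $\Lambda\ge1$, $\varepsilon\in(0,1/32]$, and $\beta\in[3/4,1)$,*
$$c_0\Psi\le N_P(\Lambda,1)\le C_0\Psi,\qquad \Psi\triangleq\frac{n-\ln(1-\beta)}{\varepsilon^2}+\frac{n\ln\Lambda}{\varepsilon}.$$

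*Proof. Lower bound.* Let $\Lambda\ge108^2$. Use Lemma 2 with $Z=0$, $H=1$, $\varphi=0$, and $q=2\varepsilon$. Then $M\ge\Lambda^{(n-1)/4}$ and $1-q\ge e^{-4\varepsilon}$. By (2), the failure probability is at least $1-1/e$ for $N\le(n-1)\ln\Lambda/(16\varepsilon)$. For $\Lambda<108^2$, the second term of $\Psi$ is smaller than the first.

The first term follows from standard testing arguments [18, Ch. 2]. Let $U=[-1,1]^n$, $\tau=16\varepsilon$, and $\omega\in\{-1,1\}^n$. Let $X=(i,\sigma,T)$, where $i$ is uniform on $\{1,\dots,n\}$, the sign $\sigma$ has conditional mean $\tau\omega_i$, and $T$ is independent of them and uniform on $[-1,1]$. For $\Phi(u,X)=T-\sigma u_i$,

$$P_0(u)=\frac12+\frac\tau{2n}\langle\omega,u\rangle,\qquad DL=\tau\le1.$$

Changing one coordinate of $\omega$ gives a Kullback–Leibler divergence of at most $4N\tau^2/n$ between the laws of the sample.

Let $\hat u$ be a measurable sample solution, let $\omega$ be uniform, and let $N\le n/(32\tau^2)$. Pinsker's inequality gives $\mathbf P\{\omega_j\hat u_j\le0\}\ge3/8$ for each $j$. The fraction of such $j$ therefore exceeds $1/8$ with probability at least $2/7>1-\beta$. In that case $\alpha^*-P_0(\hat u)>\varepsilon$. Hence $N_P>n/(32\tau^2)$.

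Finally, the $\varepsilon$-optimal sets for $\omega$ and $-\omega$ are disjoint. By the Bretagnolle–Huber inequality, the two failure probabilities sum to at least $\frac12e^{-4N\tau^2}$. Thus $4\tau^2N_P\ge-\ln(4(1-\beta))$. Together these estimates give the lower bound.

*Upper bound.* Let $N\ge C_0\Psi$ with $C_0$ large. Put $\ell=\ln(2/(1-\beta))$ and $W=P^{(N)}-P$. For fixed $u,v$, the variable $N(W(u)-W(v))$ is a sum of independent centered terms bounded by $2$, each of variance at most $\rho(u,v)$. By Bernstein's inequality, this sum, or any fixed part of it, is at least $t>0$ with probability at most

$$\exp\Bigl(-\frac{t^2}{2N\rho(u,v)+4t/3}\Bigr). \tag{10}$$

Put $\Gamma_0=\{u^*\}$. For $1\le j\le j_0\triangleq\lfloor\log_2(2/\varepsilon)\rfloor$, let $\Gamma_j$ be the net of Lemma 5 with $r=2^{-j}$. Link each point of $\Gamma_j$ to a point of $\Gamma_{j-1}$ at distance at most $12\cdot2^{-j}$. Apply (10) to each link with

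$$t=\sqrt{24\cdot2^{-j}Nx_j}+2x_j,\qquad x_j=5j(n+\ell).$$

The total exceptional probability is at most $\sum_{j\ge1}(17\cdot2^j)^ne^{-x_j}\le e^{-\ell}$. Outside the exceptional event, every point $\gamma$ of these nets satisfies

$$W(\gamma)-W(u^*)\le\sum_{j=1}^{j_0}\left(\sqrt{\frac{120j2^{-j}(n+\ell)}N}+\frac{10j(n+\ell)}N\right)\le\frac\varepsilon4. \tag{11}$$

The last inequality holds for large $C_0$ because $\varepsilon j_0^2$ is bounded.

Cover $U$ by at most $\lceil2\Lambda/\varepsilon\rceil^n$ sets $B$, each the intersection of $U$ with a cube, on which $P$ varies by at most $\varepsilon/2$. Suppose that $B$ contains a point $u\in\hat U_\varphi^{(N)}\setminus U_\varphi^\varepsilon$. Then $w=v(B,I(u))$ is also a sample solution, and $r\triangleq\alpha^*-P(w)>\varepsilon/2$. By Lemma 1, $w=v(B,J)$ with $|J|\le n$.

Take $j\le j_0$ with $2^{-j-1}<r\le2^{-j}$. Let $\gamma$ be the first point of $\Gamma_j$, in a fixed order, with $\rho(w,\gamma)\le12r$. Since $P^{(N)}(w)\ge P^{(N)}(u^*)$, we have $W(w)-W(u^*)\ge r$. Together with (11), this gives $W(w)-W(\gamma)\ge r/2$.

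For fixed $B$ and $J$, condition on the observations in $J$. They determine $w$, $r$, and $\gamma$, and contribute at most $2n\le Nr/4$ to $N(W(w)-W(\gamma))$. By (10) with $t=Nr/4$, the inequality $W(w)-W(\gamma)\ge r/2$ has probability at most $e^{-N\varepsilon/800}$. The sum over $B$ and $J$ is at most

$$\lceil2\Lambda/\varepsilon\rceil^n(eN/n)^ne^{-N\varepsilon/800}\le e^{-\ell}$$

for large $C_0$. The failure probability is thus at most $2e^{-\ell}=1-\beta$. Theorem 4 is proved.

## 5 Necessary Sample Size for Quantile Minimization

We use a quantitative form of the density assumption of [3]. Let $C>0$.

**Assumption 2.** *Assumption 1 holds at every level $\varphi$. For every $u\in U$, the variable $\Phi(u,X)$ has a density, which is at least $C$ almost everywhere on $[\varphi_\alpha(u)-\varepsilon,\varphi_\alpha(u)+\varepsilon]$.*

Let $N_Q(\Lambda)$ be the necessary sample size for the event $\{\hat V_\alpha^{(N)}\subset V_\alpha^\varepsilon\}$ over the problems satisfying Assumption 2.

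**Theorem 5.** *Fix $n\ge2$, $\alpha,\beta\in(0,1)$, and $C,\varepsilon>0$ with $C\varepsilon<\alpha(1-\alpha)/2$. Then*
$$\lim_{\Lambda\to\infty}\frac{N_Q(\Lambda)}{\ln\Lambda}=c^*\triangleq\frac{n-1}{2\alpha\,|\ln(1-C\varepsilon/\alpha)|}.$$
*Moreover, for each $c>c^*$ there are $\kappa>0$ and $\Lambda_0$ such that every problem satisfying Assumption 2 with $\Lambda\ge\Lambda_0$ obeys*
$$\mathbf P\{\hat V_\alpha^{(N)}\not\subset V_\alpha^\varepsilon\}\le2e^{-\kappa N},\qquad N\ge c\ln\Lambda. \tag{12}$$

*Proof.* Let $0<c<c^*$ and $N=\lfloor c\ln\Lambda\rfloor$. Choose $q$ with

$$C\varepsilon/\alpha<q<(1-\alpha)/2,\qquad c\alpha|\ln(1-q)|<(n-1)/2.$$

Use Lemma 2 with $Z$ uniform on $\Delta=[0,(1-q)/C]$. By property 3, each $\Phi(u,X)$ has a density that is at least $C$ on $\Delta$. By properties 3 and 4,

$$\varphi^*=\alpha(1-q)/C\le\varphi_\alpha(u)\le\alpha/C.$$

The choice of $q$ gives $C\varepsilon<\alpha(1-q)$ and $\alpha+C\varepsilon<1-q$. So the $\varepsilon$-neighborhood of every $\varphi_\alpha(u)$ lies in $\Delta$, and Assumption 2 holds.

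As $H\to\infty$, the probability $P_{\varphi^*+\varepsilon}(w_j)$ tends to $\alpha(1-q)+C\varepsilon<\alpha$. Fix $H$ so large that no $w_j$ belongs to $V_\alpha^\varepsilon$.

Select the $m=\lceil\alpha N\rceil$ observations with the smallest $Z_k$. Since $\Phi(u,X_k)\ge Z_k$ for all $u$, a point $w_j$ as in (2) minimizes the sample quantile. Since $M(1-q)^m\to\infty$, such a point exists with probability tending to one. Hence $N_Q(\Lambda)>c\ln\Lambda$ for large $\Lambda$.

Now let $c>c^*$. Choose $\eta\in(0,C\varepsilon)$ with

$$R(\alpha-C\varepsilon+\eta,\ \alpha,\ \alpha+\eta)>\frac{n-1}{2c}.$$

The function $P_\varphi(u)$ is continuous in $\varphi$ and uniformly Lipschitz in $u$. Therefore $\alpha^*(\varphi)\triangleq\max_UP_\varphi$ is continuous and nondecreasing, with limits $0$ and $1$ at $-\infty$ and $+\infty$. It follows that $\varphi^*$ is finite and attained, and that $\alpha^*(\varphi^*)=\alpha$.

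The density bound gives $\alpha^*(\varphi^*+\eta/C)\ge\alpha+\eta$. So there is a level $\psi\le\varphi^*+\eta/C$ with $\alpha^*(\psi)=\alpha+\eta$. With probability at least $1-e^{-2N\eta^2}$, a fixed maximizer of $P_\psi$ has sample quantile at most $\psi$. Then $P_\psi^{(N)}(u)\ge\alpha$ for every $u\in\hat V_\alpha^{(N)}$.

On the other hand, if $u\notin V_\alpha^\varepsilon$, then $\psi<\varphi_\alpha(u)-\varepsilon+\eta/C$. The density bound gives $P_\psi(u)\le\alpha-C\varepsilon+\eta$. Theorem 2 at the level $\psi$ now yields (12), and with it the upper bound on $N_Q$. Theorem 5 is proved.

*Remark 4.* Inequality (12) is an exponential bound for quantile minimization on an infinite bounded set. For the class of Assumption 2, it answers the two questions on the quantile criterion raised in the conclusion of [3], and its sample size threshold is asymptotically exact.

## 6 Conclusion

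Lipschitz continuity of the probability function alone gives no sufficient sample size for the SAA method. With a quasi-convex loss it does. For $n\ge2$, the exact coefficient of $\ln(DL)$ has been found for probability maximization, for probabilistic constraints, and, under a density condition and for small $\varepsilon$, for quantile minimization. In each case the effective dimension is $(n-1)/2$, and the coefficient is attained by convex piecewise linear losses. When the other parameters vary together with $DL$, we have determined the sample size only for probability maximization, and only up to absolute constants.

## References

1. Kibzun, A.I., Kan, Y.S.: Stochastic Programming Problems with Probability and Quantile Functions. Wiley, Chichester (1996)
2. Ivanov, S.V., Kibzun, A.I.: On the convergence of sample approximations for stochastic programming problems with probabilistic criteria. Autom. Remote Control **79**(2), 216–228 (2018)
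3. Ivanov, S.V., Zhenevskaya, I.D.: Estimation of the necessary sample size for approximation of stochastic optimization problems with probabilistic criteria. In: MOTOR 2019. LNCS, vol. 11548. Springer, Cham (2019)
4. Luedtke, J., Ahmed, S.: A sample approximation approach for optimization with probabilistic constraints. SIAM J. Optim. **19**(2), 674–699 (2008)
5. Nguyen, H.D., Westerhout, J., Guo, X.: On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153 (2026)
6. Lauer, F.: Margin-based scenario approach to robust optimization in high dimension. IEEE Trans. Autom. Control (2024). doi:10.1109/TAC.2024.3393790
7. Calafiore, G., Campi, M.C.: Uncertain convex programs: randomized solutions and confidence levels. Math. Program. **102**, 25–46 (2005)
8. Calafiore, G.C.: Random convex programs. SIAM J. Optim. **20**(6), 3427–3464 (2010)
9. Campi, M.C., Garatti, S.: A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. J. Optim. Theory Appl. **148**, 257–280 (2011)
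10. Feldman, V.: Generalization of ERM in stochastic convex optimization: the dimension strikes back. In: Advances in Neural Information Processing Systems 29 (2016)
11. Guigues, V., Juditsky, A., Nemirovski, A.: Non-asymptotic confidence bounds for the optimal value of a stochastic program. Optim. Methods Softw. **32**(5), 1033–1058 (2017)
12. Carmon, D., Livni, R., Yehudayoff, A.: The sample complexity of ERMs in stochastic convex optimization. In: AISTATS (2024)
13. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
14. Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Sib. Math. J. **16**, 852–853 (1975)
15. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Heidelberg (2009)
16. Floyd, S., Warmuth, M.: Sample compression, learnability, and the Vapnik–Chervonenkis dimension. Mach. Learn. **21**, 269–304 (1995)
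17. Haussler, D.: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Comb. Theory Ser. A **69**, 217–232 (1995)
18. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
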